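# A direct approach to Gaussian white noise models over weighted Besov balls

Claude

*Autonomous unpublished manuscript*

**Abstract.** A bounded function $f$ is observed in Gaussian white noise after division by a known function $v$ with $\int_0^1v^{-2}=1$. We study the $\mathbb L^p$ risk over the associated weighted Besov balls, defined by differences of order $N$, with smoothness $0<s<N$ and integrability $\pi\ge p$. Chesneau showed that, under a Muckenhoupt condition, hard thresholding in a warped wavelet basis attains the minimax rate up to a logarithmic factor. We give a short, self-contained proof based on Steklov means and Minkowski's inequality. It needs no maxiset theorem, no unconditionality, no Temlyakov property and no wavelet characterization of the balls. It also covers $p=1$, and shows that the minimax rate itself holds for all $0<s<N$ without the Muckenhoupt condition.

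**Keywords:** minimax rate, Gaussian noise, warped wavelets, hard thresholding, Muckenhoupt weights, Steklov means.

**AMS Subject Classification:** Primary 62G07; Secondary 62G20, 42C40.

## 1 Introduction

Let $W$ be a standard Brownian motion, and suppose that we observe

$$dY_t=\frac{f(t)}{v(t)}\,dt+\frac1{\sqrt n}\,dW_t,\qquad t\in[0,1].\tag{1}$$

The unknown function $f$ is bounded. The known function $v$ is finite almost everywhere and satisfies $\int_0^1v^{-2}=1$. An estimator $\hat f$ is judged by its risk $\mathbb E_f\|\hat f-f\|_p^p$, where $1\le p<\infty$. Put

$$G(t)=\int_0^t v^{-2}(u)\,du,\qquad w=v^2\circ G^{-1},\qquad \alpha=\frac{s}{1+2s}.$$

Kerkyacharian and Picard (2004) developed warped wavelets and weighted Besov balls $B^G_{s,\pi,r}(L)$ for regression with random design. Chesneau (2005) applied them to (1). His main result assumes that $\pi\ge p>1$ and that $w$ satisfies the Muckenhoupt condition $A_p$. It has two parts.

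- The minimax risk over $B^G_{s,\pi,r}(L)$ is of order $n^{-\alpha p}$ for $q(w)<s<N$ (his Theorem 4.1). The index $q(w)$ is at least $1$ unless $w$ is constant.
- Hard thresholding in the warped basis has risk $O((\ln n/n)^{\alpha p})$ for $0<s<N$ (his Theorem 5.1).

His proof, the only earlier one we know, uses both directions of the wavelet characterization of the weighted balls. The second part also uses unconditionality and Temlyakov's property for the warped basis, a general maxiset theorem, and an embedding into a weak Besov space.

We prove both parts without these results. The starting observation is that the classical formulas for a Steklov mean at $x$ involve only differences *based at $x$*. They can therefore be integrated against any weight, although weighted norms are not translation invariant. This gives the minimax upper bound directly. Combined with Taylor's formula and one use of the inequality defining $A_p$, it also bounds each wavelet level. Since $\pi\ge p$, the triangle inequality then suffices to add up the levels. For the lower bound, a choice between two shifted grids replaces every assumption on the weight.

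The individual tools are classical.

- The Steklov means are those used to compare moduli of smoothness with $K$-functionals; see Johnen and Scherer (1977) and DeVore and Lorentz (1993, Chapter 6). Kernels of the same binomial form appear in Kerkyacharian, Lepski and Picard (2001).
- The comparison of a thresholding error with $\min(|\beta|,\lambda)$, and the summation by levels, follow the unweighted theory of Donoho and Johnstone (1994) and Delyon and Juditsky (1996).
- The lower bound is a pointwise form of the method of Assouad (1983).
- Lemma 4.1, proved here from the definitions, is a version of a coefficient inequality of Kerkyacharian and Picard (2004). Lin and Wang (2026) also use $A_p$ one scale at a time, for deterministic approximation by band-limited wavelets.

Section 2 contains the definitions and the smoothing lemma. Section 3 gives the minimax rate, and Section 4 treats hard thresholding. Two elementary lemmas are proved in Section 5.

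## 2 Weights, warped wavelets and function spaces

All functions are Borel measurable. The constants $c,C>0$ may change from line to line and never depend on $n$, $f$, $j$ or $k$. We write

$$\|g\|_{w,p}^p=\int_0^1|g|^pw,\qquad w(I)=\int_Iw,\qquad |||X|||=\big(\mathbb E_f\|X\|_{w,p}^p\big)^{1/p}.$$

The last expression is a norm on random functions.

### 2.1 The weight

The map $G$ is an absolutely continuous increasing bijection of $[0,1]$. For $g\ge0$, the substitution $x=G(t)$ gives

$$\int_0^1 g(G(t))\,v^{-2}(t)\,dt=\int_0^1g,\qquad \int_0^1g(G(t))\,dt=\int_0^1gw.$$

In particular, $w$ is a probability density. Capital letters will denote functions in the new variable: $F=f\circ G^{-1}$, $\hat F=\hat f\circ G^{-1}$, and so on. Thus the risk of $\hat f$ is $|||\hat F-F|||^p$. For $g\in\mathbb L^2([0,1])$ we observe

$$Z(g)=\int_0^1\frac{g(G(t))}{v(t)}\,dY_t\ \sim\ \mathcal N\Big(\int_0^1gF,\ \frac{\|g\|_2^2}{n}\Big).\tag{2}$$

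**Definition 2.1.** The weight $w$ belongs to $A_p$ if there is a constant $C$ such that, for every interval $I\subset[0,1]$ and every $g$,

$$w(I)\Big(\frac1{|I|}\int_I|g|\Big)^p\le C\int_I|g|^pw.\tag{3}$$

This condition is assumed only in Section 4.

### 2.2 Warped wavelet bases

Fix integers $N\ge1$ and $\tau$ with $2^\tau\ge2N$. Let $(\psi_{j,k})_{j\ge\tau-1}$ be the orthonormal wavelet basis of $\mathbb L^2([0,1])$ with $N$ vanishing moments of Cohen, Daubechies and Vial (1993). The level $\tau-1$ stands for the scaling functions $\phi_{\tau,k}$. The warped basis is $(\psi_{j,k}\circ G)$. We use two features of the construction.

- Each $\psi_{j,k}$ is bounded by $C2^{j/2}$ and vanishes outside an interval $I_{j,k}\subset[0,1]$. For fixed $j$, each point lies in at most $C$ of these intervals.
- For $j\ge\tau$, we have $|I_{j,k}|=(2N-1)2^{-j}$, and $\psi_{j,k}$ is orthogonal to the polynomials of degree less than $N$.

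The first implies

$$\sum_k|\psi_{j,k}(x)|\le C2^{j/2}.\tag{4}$$

We set $\beta_{j,k}=\int_0^1F\psi_{j,k}$.

### 2.3 Function spaces

Let $c_m=(-1)^{m+1}\binom Nm$. For $x\in[0,1]$, define

$$D_hF(x)=F(x)-\sum_{m=1}^Nc_mF(x+mh)$$

if $x+Nh\in[0,1]$, and $D_hF(x)=0$ otherwise. The weighted modulus of smoothness is

$$\rho_\pi(t)=\sup_{|h|\le t}\|(D_hF)\circ G\|_\pi .$$

For $0<s<N$, $1\le\pi,r\le\infty$ and $L>0$, the ball $B^G_{s,\pi,r}(L)$ consists of the bounded functions $f$ such that

$$\Big(\int_0^1\big(t^{-s}\rho_\pi(t)\big)^r\,\frac{dt}t\Big)^{1/r}\le L,$$

with a supremum if $r=\infty$. No common bound on $\|f\|_\infty$ is imposed.

If $\pi\ge p$, then $\rho_p\le\rho_\pi$. As $\rho_\pi$ is nondecreasing, restricting the integral to $[t,2t]$ shows that every $f$ in the ball satisfies

$$\|D_hF\|_{w,p}\le 2^{s+1}Lt^s\qquad\text{for }|h|\le t\le\tfrac12.\tag{5}$$

Let $U$ be a sum of $N$ independent uniform variables on $[0,1]$. On the interval $J_t=\{x\in[0,1]:x+N^2t\in[0,1]\}$, define the Steklov mean

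$$S_tF(x)=\sum_{m=1}^Nc_m\,\mathbb E_U F(x+mtU).$$

**Lemma 2.1.** *Let $f\in B^G_{s,\pi,r}(L)$ with $\pi\ge p$, and let $0<\delta\le1/(2N^2)$. For $t=\pm\delta$, the function $S_tF$ has a Lipschitz derivative of order $N-1$. Moreover, there is a function $\Omega_\delta\ge0$ with $\|\Omega_\delta\|_{w,p}\le C\delta^s$ such that, for both signs,*

$$|F-S_tF|+\delta^N|(S_tF)^{(N)}|\le\Omega_\delta\qquad\text{a.e. on }J_t.$$

*The constant depends only on $s$, $N$ and $L$.*

The proof is in Section 5.

## 3 Minimax rate over weighted Besov balls

**Theorem 3.1.** *In model (1), let $1\le p<\infty$, $p\le\pi\le\infty$, $1\le r\le\infty$ and $0<s<N$. Then, for all $n\ge1$,*

$$cn^{-\alpha p}\le\inf_{\hat f}\sup_{f\in B^G_{s,\pi,r}(L)}\mathbb E_f\|\hat f-f\|_p^p\le Cn^{-\alpha p}.$$

*No Muckenhoupt condition is required, and the constants do not depend on $v$.*

### 3.1 Proof of Theorem 3.1

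#### 3.1.1 Upper bound

Take $\delta=n^{-1/(1+2s)}/(2N^2)$. Put $t(x)=\delta$ for $x\le1/2$ and $t(x)=-\delta$ otherwise, so that $x\in J_{t(x)}$. Then

$$S_{t(x)}F(x)=\int_0^1K_xF,\qquad K_x=\sum_{m=1}^Nc_mg_{m,x},$$

where $g_{m,x}$ is the density of $x+mt(x)U$. These densities are bounded by $1/\delta$, so $\|K_x\|_2\le2^N\delta^{-1/2}$.

Let $\hat F(x)=Z(K_x)$, in a jointly measurable version. Lemma 2.1 bounds its bias by $\Omega_\delta(x)$. By (2), it is Gaussian with variance at most $4^N/(n\delta)$. Hence

$$|||\hat F-F|||\le C\delta^s+C(n\delta)^{-1/2}\le Cn^{-\alpha}.$$

#### 3.1.2 Lower bound

Put $M=\lceil n^{1/(1+2s)}\rceil$ and $\gamma=aM^{-s}$, with $0<a\le1$ to be chosen. The two sets

$$E_\theta=\big\{x\in[0,1]:Mx-\theta\in\mathbb Z+[\tfrac14,\tfrac34]\big\},\qquad\theta\in\{0,\tfrac12\},$$

cover $[0,1]$. Choose $\theta$ with $w(E_\theta)\ge1/2$. Fix a smooth $b:\mathbb R\to[0,1]$, supported in $[0,1]$ and equal to $1$ on $[\frac14,\frac34]$. For signs $\varepsilon_k=\pm1$, define

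$$F_\varepsilon(x)=\gamma\sum_{k=-1}^{M-1}\varepsilon_k\,b(Mx-\theta-k),\qquad f_\varepsilon=F_\varepsilon\circ G.$$

We have $|D_hF_\varepsilon|\le\min(2^N\|F_\varepsilon\|_\infty,\,|h|^N\|F_\varepsilon^{(N)}\|_\infty)$ everywhere. The modulus of $f_\varepsilon$ therefore satisfies

$$t^{-s}\rho_\pi(t)\le Ca\min\big((Mt)^{-s},(Mt)^{N-s}\big).$$

The norm of this minimum in $\mathbb L^r((0,\infty),dt/t)$ is finite and independent of $M$. So a small fixed $a$ places every $f_\varepsilon$ in the ball.

Fix $x\in E_\theta$, and obtain $\varepsilon'$ from $\varepsilon$ by reversing the sign of the bump that equals $1$ at $x$. By the Cameron–Martin formula, the log-likelihood ratio of the two laws is $\mathcal N(-d^2/2,d^2)$ under one and $\mathcal N(d^2/2,d^2)$ under the other, where

$$d^2=n\int_0^1\frac{(f_\varepsilon-f_{\varepsilon'})^2}{v^2}=n\|F_\varepsilon-F_{\varepsilon'}\|_2^2\le\frac{4n\gamma^2}M\le4.$$

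With $\Phi$ the standard normal distribution function, it follows that

$$\int\min(d\mathbb P_{f_\varepsilon},d\mathbb P_{f_{\varepsilon'}})=2\Phi(-d/2)\ge2\Phi(-1).$$

Given any estimator, set $R_\varepsilon(x)=\mathbb E_{f_\varepsilon}|\hat F(x)-F_\varepsilon(x)|^p$. Since $|y-\gamma|^p+|y+\gamma|^p\ge\gamma^p$ for all real $y$,

$$R_\varepsilon(x)+R_{\varepsilon'}(x)\ge2\Phi(-1)\gamma^p.$$

Average over $\varepsilon$, and then integrate over $E_\theta$ against $w$. This gives

$$\max_\varepsilon\mathbb E_{f_\varepsilon}\|\hat f-f_\varepsilon\|_p^p\ge\tfrac12\Phi(-1)\gamma^p\ge cn^{-\alpha p}.\qquad\square$$

### 3.2 An example and a further result

This subsection is not used in the rest of the paper.

**Example 3.1.** Let $v^{-2}(t)=(\sigma+1)t^\sigma$ with $\sigma>-1$. Then $w(x)$ is proportional to $x^{-\sigma/(\sigma+1)}$. For $p>1$, this weight belongs to $A_p$ only if $\sigma>1/p-1$. Theorem 3.1 applies to every $\sigma>-1$.

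The same argument recovers Theorem 3.1 of Chesneau (2005). It concerns the ordinary balls $B_{s,\pi,r}(L)$, defined with the identity in place of $G$.

**Proposition 3.1.** *Let $p,\pi,r,s$ be as in Theorem 3.1. Replace the assumption $\int_0^1 v^{-2}=1$ by $1/v\in\mathbb L^2$ and $v\in\mathbb L^q$, where $q=\max(p,2)$. Then the minimax risk over $B_{s,\pi,r}(L)$ is of order $n^{-\alpha p}$.*

*Proof.* Repeat Section 3.1 with $F=f$, $w=1$ and $Z(g)=\int gv\,dY$. The bias is unchanged. The variance at $x$ is at most $C(n\delta)^{-1}V(x)$, where $V(x)=\delta^{-1}\int_{y\in[0,1],\,|y-x|\le N^2\delta}v^2(y)\,dy$. Young's inequality gives $\|V\|_{q/2}\le2N^2\|v\|_q^2$, and the upper bound follows.

For the lower bound, take $\theta=0$. At least half of the cells $[k/M,(k+1)/M]$ in $[0,1]$ satisfy $\int_{\rm cell}v^{-2}\le2\|1/v\|_2^2/M$. For these cells $d^2\le8\|1/v\|_2^2$. Integrate over their middle halves, whose total length is at least $1/4$. $\square$

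## 4 Hard thresholding in the warped basis

Let $n\ge2$, and define $\lambda$ and the integer $j_*$ by

$$\lambda=\kappa\sqrt{\frac{\ln n}n},\qquad 2^{j_*}\le\frac n{\ln n}<2^{j_*+1}.$$

We take $n$ large enough that $j_*\ge\tau-1$, so that the sum below is not empty. Chesneau's estimator is

$$\tilde f(t)=\sum_{j=\tau-1}^{j_*}\sum_k\hat\beta_{j,k}\mathbf 1_{\{|\hat\beta_{j,k}|\ge\lambda\}}\psi_{j,k}(G(t)),\qquad\hat\beta_{j,k}=Z(\psi_{j,k}).$$

**Theorem 4.1.** *In model (1), let $1\le p<\infty$, $w\in A_p$ and $\kappa\ge\sqrt{8p}$. For $p\le\pi\le\infty$, $1\le r\le\infty$ and $0<s<N$,*

$$\sup_{f\in B^G_{s,\pi,r}(L)}\mathbb E_f\|\tilde f-f\|_p^p\le C\Big(\frac{\ln n}n\Big)^{\alpha p}.$$

By Theorem 3.1, the estimator $\tilde f$ is therefore minimax within a factor of order $(\ln n)^{\alpha p}$, without knowledge of $s,\pi,r$ or $L$. The proof uses one estimate for a level and one for a single coefficient.

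**Lemma 4.1.** *Let $w\in A_p$ and $f\in B^G_{s,\pi,r}(L)$ with $\pi\ge p$. For $j\ge\tau$,*

$$\Big\|\sum_k|\beta_{j,k}\psi_{j,k}|\Big\|_{w,p}\le C2^{-js}.$$

*Proof.* Put $\delta=2^{-j}/(2N^2)$ and $I=I_{j,k}$. As $2^j\ge2N$, we have $|I|\le1-2^{-j}$. So $I$ leaves a gap of at least $2^{-j-1}=N^2\delta$ at one end of $[0,1]$. In other words, $I\subset J_t$ for one of $t=\pm\delta$.

Let $P$ be the Taylor polynomial of degree $N-1$ of $S_tF$ at the midpoint of $I$. Taylor's formula, the bound $|I|\le C\delta$ and Lemma 2.1 give

$$\int_I|F-P|\le\int_I|F-S_tF|+|I|^N\int_I|(S_tF)^{(N)}|\le C\int_I\Omega_\delta.$$

Now $\beta_{j,k}=\int_I(F-P)\psi_{j,k}$ and $\|\psi_{j,k}\|_\infty^2\le C/|I|$. Hence $|\beta_{j,k}\psi_{j,k}|\le C\mathbf 1_I\,|I|^{-1}\int_I\Omega_\delta$. By bounded overlap and (3),

$$\Big\|\sum_k|\beta_{j,k}\psi_{j,k}|\Big\|_{w,p}^p\le C\sum_kw(I_{j,k})\Big(\frac1{|I_{j,k}|}\int_{I_{j,k}}\Omega_\delta\Big)^p\le C\|\Omega_\delta\|_{w,p}^p\le C2^{-jsp}.\qquad\square$$

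**Lemma 4.2.** *Put $e(z)=|z|\mathbf 1_{\{|z|>\lambda/2\}}$. For all real $\beta$ and $z$,*

$$\big|(\beta+z)\mathbf 1_{\{|\beta+z|\ge\lambda\}}-\beta\big|\le3\min(|\beta|,\lambda)+3e(z).$$

*If $z\sim\mathcal N(0,1/n)$ and $\kappa\ge\sqrt{8p}$, then $(\mathbb E\,e(z)^p)^{1/p}\le C/n$.*

The proof is in Section 5.

*Proof of Theorem 4.1.* By (2), $z_{j,k}=\hat\beta_{j,k}-\beta_{j,k}$ has law $\mathcal N(0,1/n)$. Since $F\in\mathbb L^2$, a subsequence of its wavelet partial sums converges to $F$ almost everywhere. Lemma 4.2 therefore gives, almost everywhere,

$$|\tilde F-F|\le3\sum_{j\le j_*}\sum_k\min(|\beta_{j,k}|,\lambda)|\psi_{j,k}|+3\sum_{j\le j_*}\sum_ke(z_{j,k})|\psi_{j,k}|+\sum_{j>j_*}\sum_k|\beta_{j,k}\psi_{j,k}|.$$

Call the three terms $T_1$, $T_2$ and $T_3$.

In $T_1$, level $j$ has norm at most $C\lambda2^{j/2}$ by (4). For $j\ge\tau$, it also has norm at most $C2^{-js}$ by Lemma 4.1. Splitting the sum at $2^j=\lambda^{-2/(1+2s)}$ leaves two geometric series, and

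$$\|T_1\|_{w,p}\le C\lambda+C\sum_{j\ge\tau}\min(\lambda2^{j/2},2^{-js})\le C(\lambda+\lambda^{2\alpha}).$$

For $T_2$, apply Minkowski's inequality in $\mathbb L^p(\mathbb P_f)$ at each $x$, followed by Lemma 4.2 and (4). As $w$ is a probability density,

$$|||T_2|||\le\frac Cn\sum_{j\le j_*}2^{j/2}\le Cn^{-1/2}.$$

Finally, Lemma 4.1 gives

$$\|T_3\|_{w,p}\le C2^{-j_*s}\le C\Big(\frac{\ln n}n\Big)^s.$$

Since $\alpha<\min(s,1/2)$, each of the three bounds is at most $C(\ln n/n)^\alpha$. Add them and take the $p$-th power. $\square$

**Remark 4.1.** Theorem 4.1 places the ball in the maxiset of $\tilde f$ for the rate $(\ln n/n)^{\alpha p}$. The exact description of that maxiset, an intermediate step in Chesneau's proof, is neither used nor reproved here.

## 5 Appendix: proofs of the elementary lemmas

*Proof of Lemma 2.1.* Extend $F$ by zero outside $[0,1]$. For bounded $g$ and $h\ne0$, the average $x\mapsto\int_0^1g(x+hu)\,du$ is Lipschitz, with derivative $(g(x+h)-g(x))/h$ almost everywhere. The function $x\mapsto\mathbb E_UF(x+hU)$ is obtained from $F$ by $N$ such averagings, which commute with translations. It therefore has a Lipschitz derivative of order $N-1$. Its $N$-th derivative equals $(-h)^{-N}D_hF(x)$ for almost every $x$ with $x,x+Nh\in[0,1]$.

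Consequently, almost everywhere on $J_t$,

$$F-S_tF=\mathbb E_UD_{tU}F,\qquad(S_tF)^{(N)}=\sum_{m=1}^Nc_m(-mt)^{-N}D_{mt}F.$$

The pointwise bound thus holds with

$$\Omega_\delta=\sum_{t=\pm\delta}\Big(\mathbb E_U|D_{tU}F|+\sum_{m=1}^N|c_m|\,|D_{mt}F|\Big).$$

Every step in these differences has length at most $N\delta\le1/2$. Minkowski's inequality and (5) give $\|\Omega_\delta\|_{w,p}\le C\delta^s$. $\square$

*Proof of Lemma 4.2.* Thresholding moves a number by at most $\lambda$, so the error is at most $|z|+\lambda$. There are three cases.

- If $|z|>\lambda/2$, the error is at most $3e(z)$.
- If $|z|\le\lambda/2\le|\beta|$, it is at most $3\lambda/2\le3\min(|\beta|,\lambda)$.
- If $|z|\le\lambda/2$ and $|\beta|<\lambda/2$, then $|\beta+z|<\lambda$, and the error is $|\beta|=\min(|\beta|,\lambda)$.

For the second claim, the Cauchy–Schwarz inequality and the Gaussian tail bound give

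$$\mathbb E\,e(z)^p\le\big(\mathbb E|z|^{2p}\big)^{1/2}\big(2\exp(-n\lambda^2/8)\big)^{1/2}\le Cn^{-p/2-\kappa^2/16}\le Cn^{-p}.\qquad\square$$
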